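\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}

\title{A $\log^{2/3} n$ Lower Bound for\\ Differentially-Private Sublinear-Time Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without privacy, a sample whose size does not depend on $n$ suffices to approximate $k$-median in an $n$-point metric space with any ratio above $2$ and a small additive error. The private sampling algorithm of Blocki, Grigorescu and Mukherjee (ISIT, 2021) uses a sample of order $k\log n$. For $(\eps,\delta)$-differential privacy with $\delta$ much larger than $1/n$, the best known lower bound was about $k\sqrt{\log n}$, obtained from fingerprinting codes.
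We construct explicit metric spaces in which every $(\eps,\delta)$-private algorithm with ratio below $3$ for $k$-median, or below $9$ for $k$-means, has additive error
$\Omega\bigl(k\log^{2/3}(n/k)\log^{1/3}(\eps/\delta)/\eps\bigr)$, for $k/n\le\delta/\eps\le 1/\ln^2(n/k)$.
This gives a lower bound of the same order on the sample size, whichever private algorithm is run on the sample. Using a group privacy bound for algorithms that read few records, we extend the result to arbitrary adaptive sublinear-time algorithms.
\end{abstract}

\section{Introduction}

A large dataset can be clustered quickly by clustering a random sample of it. In a general metric space this works with a sample whose size is independent of the size of the space, because the sampled points can themselves serve as centers~\cite{CS07}. When the points are personal records, publishing them as centers is not an option. The algorithm has to find other points of the space that lie near the data, and it has to do so under the following constraint.

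\begin{definition}[\cite{DMNS06,DKMMN06}]
A randomized algorithm $\cA$ on datasets of $N$ records is \emph{$(\eps,\delta)$-private for groups of size $g$} if $\Pr[\cA(D)\in E]\le e^{\eps}\Pr[\cA(D')\in E]+\delta$ for every set $E$ of outputs and all datasets $D,D'$ that differ in at most $g$ positions. For $g=1$ we call $\cA$ \emph{$(\eps,\delta)$-differentially private}, or $(\eps,\delta)$-DP.
\end{definition}

Blocki, Grigorescu and Mukherjee~\cite{BGM21} gave the first private sublinear-time clustering algorithms, by running a private algorithm on a sample. Their sample size grows like $k\log n$ in a space of $n$ points, and they remark that the non-private argument which removes $n$ is no longer available. We ask how much of the factor $\log n$ can be removed by any method.

A packing argument shows that the factor is needed when $\delta$ is polynomially small in $n$. However, $\delta$ is normally chosen according to the number of records, and a space of strings, sets or feature vectors can be exponentially larger than the dataset. In this regime, fingerprinting codes give a lower bound of about $\sqrt{\log n}$. We show that general metric spaces require polynomially more.

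\subsection{Contributions}

Let $(V,d)$ be a public metric space with $n$ points and diameter $M$. A dataset is a sequence $D=(x_1,\dots,x_N)\in V^N$, and points may repeat. For a set $C\subseteq V$ of at most $k$ centers let
\[
\cost_z(D,C)=\sum_{i=1}^N d(x_i,C)^z,\qquad \opt_z(D)=\min_{|C|\le k}\cost_z(D,C).
\]
The case $z=1$ is $k$-median and $z=2$ is $k$-means. An \emph{$(\alpha,\gamma)$-approximation algorithm} outputs at most $k$ centers $C$ such that, for every $D$, we have $\cost_z(D,C)\le\alpha\cdot\opt_z(D)+\gamma$ with probability at least $1/2$. The additive error in the \emph{average} cost is $\eta=\gamma/N$. Throughout, $\alpha\ge1$ is a constant and
\[
L=\ln(n/k).
\]

{\bfseries Lower bounds for private sublinear clustering.}
Let $\eps\le1$ and $\delta\le\eps/L^2$, and put $\ell=\min\{L,\ln(\eps/\delta)\}$. We construct $n$-point spaces in which every $(\eps,\delta)$-DP $(\alpha,\gamma)$-approximation algorithm has
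\begin{equation}\label{eq:main}
\gamma=\Omega\left(\frac{M^z\,k\,L^{\beta}\,\ell^{1-\beta}}{\eps}\right),
\qquad\text{where}\quad
\beta=\begin{cases}1&\text{if }\alpha<2^z,\\ 2/3&\text{if }2^z\le\alpha<3^z,\\ 1/2&\text{if }\alpha\ge3^z\end{cases}
\end{equation}
(Theorem~\ref{thm:additive}). Consequently, the sampling algorithm of~\cite{BGM21} needs a sample of size $\Omega(M^zkL^\beta\ell^{1-\beta}/(\eps\eta))$ with any $(\eps,\delta)$-DP black box (Theorem~\ref{thm:sample}). The three cases compare with earlier work as follows.
\begin{enumerate}
\item Our main result is the exponent $2/3$. To our knowledge, it is the first lower bound polynomially above $\sqrt{\log n}$, for $\delta$ far above $1/n$, at any ratio for which the non-private sample size is independent of $n$.
\item For ratios of at least $3^z$, which include the ratios $6$ and $30$ obtained in~\cite{BGM21}, we get $k\sqrt{L\ell}/\eps$. This removes the polylogarithmic loss in the fingerprinting bound and gains a factor $\sqrt{\ell}$.
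\item For ratios below $2^z$ the bound matches the exponential mechanism. This case is simple, and we include it to complete the picture.
\end{enumerate}
In all three cases the bound reaches the optimal order $M^zkL/\eps$ once $\ln(\eps/\delta)=\Omega(L)$. For larger $\delta$ we do not know whether the exponents $2/3$ and $1/2$ are optimal.

{\bfseries Group privacy for sublinear algorithms.}
A sublinear-time algorithm need not consist of a sampling step followed by a private black box. We prove a group privacy bound for every private algorithm that reads few records, even adaptively (Theorem~\ref{thm:group}), and deduce a lower bound on the number of records read (Theorem~\ref{thm:query}). For example, suppose that $\ln N=L^{o(1)}$ and that $\delta$ is negligible in $N$. Then every private algorithm with ratio below $3^z$ reads at least $(kM^z/\eta)\cdot L^{2/3-o(1)}$ records.

\subsection{Related Work}

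Mishra, Oblinger and Pitt~\cite{MOP01} analyzed metric $k$-median on a sample of order $k\log n$. Czumaj and Sohler~\cite{CS07} removed the dependence on $n$ by choosing the centers from the sample. Moving each optimal center to the nearest sample point loses a factor $2^z$, so with an exact solver on the sample their method gives every ratio above $2^z$. The private algorithm of~\cite{BGM21} chooses centers from all of $V$, and its sample size is of order $(M^z/\eta)^2k\log n$. Blocki, Fichtenberger, Grigorescu and Mukherjee~\cite{BFGM25} proved a lower bound for private sublinear-time algorithms on a different problem, derived from one-way marginals.

The exponential mechanism~\cite{MT07} over all sets of $k$ centers has ratio $1$ and additive error $O(M^zkL/\eps)$. Gupta et al.~\cite{GLMRT10} proved a matching packing lower bound for $k$-median when $\delta=0$. It extends to inverse-polynomial $\delta$~\cite{JNN21}, and for general $\delta$ packing gives only the order $M^zk\ell/\eps$. Peter, Tsfadia and Ullman~\cite{PTU24} used the fingerprinting method~\cite{BUV14} to prove a lower bound of $\tilde\Omega(k\sqrt{\mathrm{dim}})$ in Euclidean space for every constant ratio. After discretization this is $\tilde\Omega(k\sqrt{\log n})$. For fixed $k$ their bound is tight in the dimension, up to logarithmic factors~\cite{GKM20}. For private selection, where no triangle inequality is required, a bound linear in the logarithm of the number of candidates is due to Steinke and Ullman~\cite{SU17}.

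The closest technique is that of Stemmer and Tsfadia~\cite{ST26} for private PAC learning. They spread a random chain of sets over the records, in a family where each member of the chain has many replacements. They then show that no private algorithm can name an element of the top set, by considering the level at which the element first appears. Their families are very large, and their bound in terms of the size of the class is triply logarithmic. Our Lemma~\ref{lem:flag} is a version of their argument for chains of linear subspaces, in which the output may itself be a subspace. A single chain yields the exponent $1/2$. The step to $2/3$ comes from many short chains on overlapping sets of records, joined through centers that have short descriptions. The overlap pattern resembles the quorum systems of Maekawa~\cite{Mae85}. Using independent copies of a hard instance and repeating records to gain the factors $k$ and $1/\eps$ is standard; see, e.g.,~\cite{PTU24,DS26}.

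\section{Lower Bounds for Private Approximate Clustering}\label{sec:lower}

We first describe a generic hard instance, built from a gadget that we call a traceable cluster, and show that private algorithms fail on it (Lemma~\ref{lem:reduction}). We then construct small traceable clusters (Lemmas~\ref{lem:three} and~\ref{lem:other}) and substitute their parameters (Theorems~\ref{thm:additive} and~\ref{thm:sample}). The proofs cover $k$-median and $k$-means together.

\subsection{Generic Hard Instance}

For a tuple $X=(X_1,\dots,X_s)$, we write $X_{-i}$ for the tuple without its $i$-th entry. We refer to the indices $i\in[s]$ as \emph{users}.

\begin{definition}\label{def:cluster}
An \emph{$(s,R,p)$-traceable cluster} consists of a finite metric space $(U,d)$ of diameter at most $R$, a random tuple $X\in U^s$, and a relation ``$y$ \emph{accuses} $i$ in $x$'' between points $y\in U$, users $i\in[s]$ and tuples $x$ in the support of $X$. We require the following.
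\begin{enumerate}
\item[\rm(C1)] For every $x$ in the support, some point of $U$ is within distance $1$ of all of $x_1,\dots,x_s$.
\item[\rm(C2)] For every $x$ in the support, if $d(y,x_j)<R$ for some $j$, then $y$ accuses some user in $x$.
\item[\rm(C3)] For every $y\in U$, every $i$ and every value of $X_{-i}$, we have $\Pr[y\text{ accuses }i\text{ in }X\mid X_{-i}]\le p$.
\end{enumerate}
\end{definition}

Let $k\ge2$ and $m=k-1$, and suppose that $|U|\le n/k$. The \emph{hard space} $V$ consists of $m$ disjoint copies $U_1,\dots,U_m$ of $U$ and $n-m|U|\ge1$ further points, one of which we call $o$. Two distinct points that do not lie in a common copy are at distance $R$. This is a metric space with $n$ points and diameter $M=R$.

Given integers $g\ge1$ and $N\ge msg$, the \emph{hard dataset} $D$ is drawn as follows.
\begin{enumerate}
\item For each $a\in[m]$, independently draw a tuple $X^a\in U_a^s$ distributed as $X$.
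\item For each $a\in[m]$ and $i\in[s]$, place $X^a_i$ in $g$ positions of $D$ reserved for the pair $(a,i)$.
\item Fill the remaining $N-msg$ positions with $o$.
\end{enumerate}

\subsection{Error of Private Algorithms on the Hard Instance}

\begin{lemma}\label{lem:reduction}
Let $V$ be the hard space of an $(s,R,p)$-traceable cluster, and let $N\ge msg$. Let $\cA$ be an $(\alpha,\gamma)$-approximation algorithm on $V^N$ that is $(\eps_g,\delta_g)$-private for groups of size $g$. Then
\[
\gamma\ge msg\,\bigl((1-3\mu)R^z-\alpha\bigr),\qquad\text{where}\quad \mu=s\,(2p\,e^{\eps_g}+\delta_g).
\]
\end{lemma}

\begin{proof}
Run $\cA$ on the hard dataset $D$. Say that copy $a$ is \emph{hit} if some output center is at distance less than $R$ from one of $X^a_1,\dots,X^a_s$. Let $E_{a,i}$ be the family of center sets containing a point of $U_a$ that accuses $i$ in $X^a$. This family depends only on $X^a$. A center that hits copy $a$ lies in $U_a$, so by (C2),
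\[
\Pr[a\text{ is hit}]\le\sum_{i=1}^s\Pr[\cA(D)\in E_{a,i}].
\]

Fix $a$ and $i$. Draw a fresh point $X'$ from the conditional distribution of $X^a_i$ given $X^a_{-i}$. Let $D'$ be obtained from $D$ by writing $X'$ in the $g$ positions reserved for $(a,i)$. Then $D'$ has the same distribution as $D$. Once $X^1,\dots,X^m$ and $X'$ are fixed, so are $D$, $D'$ and $E_{a,i}$. Applying group privacy and averaging gives
\[
\Pr[\cA(D)\in E_{a,i}]\le e^{\eps_g}\Pr[\cA(D')\in E_{a,i}]+\delta_g .
\]
Conditioned on $D'$ and $\cA(D')$, the point $X^a_i$ still has its conditional distribution given $X^a_{-i}$. By (C3) and a union bound over the output centers,
\[
\Pr[\cA(D')\in E_{a,i}]\le p\cdot\E\,|\cA(D')\cap U_a|=p\cdot\E\,|\cA(D)\cap U_a| .
\]
Now sum over $a$ and $i$. There are at most $k\le2m$ centers in total, so the expected number of copies that are hit is at most $s(e^{\eps_g}pk+m\delta_g)\le\mu m$.

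By Markov's inequality, at most $3\mu m$ copies are hit with probability at least $2/3$. The approximation guarantee holds with probability at least $1/2$, so there is an outcome in which both events occur. In that outcome every record in a copy that is not hit pays $R^z$, and the cost is at least $(1-3\mu)\,msg\,R^z$. On the other hand, $\opt_z(D)\le msg$, because we may take $o$ as one center and use (C1) in each copy. The lemma follows.
\end{proof}

\subsection{A Traceable Cluster for Ratios Below $3^z$}

By Lemma~\ref{lem:reduction}, we want the number of users $s$ to be as large as possible compared with $\log|U|$. The following is our main construction.

\begin{lemma}\label{lem:three}
For every prime power $q$ and every perfect square $s\ge4$, there is an $(s,3,s/q)$-traceable cluster with $|U|\le q^{8s^{3/2}}$.
\end{lemma}

The construction has two steps.
\begin{enumerate}
\item (See Lemma~\ref{lem:flag}.) Let $h$ users hold a random chain of nested subspaces. Then a subspace of at most half the ambient dimension can meet the chain nontrivially only by accusing a user. Each user stores $O(h^2)$ field elements, whereas a vector common to all the subspaces takes only $O(h)$.
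\item Arrange $s=ub$ users in $u$ rows of length $b$, and give each pair of rows its own chain. A record then takes $O(ub^2)$ field elements. A center, which lists one common vector per chain, takes $O(u^2b)$. The two extreme shapes both cost about $s^2$, but $u=b$ costs only $O(s^{3/2})$.
\end{enumerate}

Let $2\le h\le r$ and $W=\F_q^{2r}$. An \emph{$(r,h)$-flag} is a chain of linear subspaces $F_1\subset\dots\subset F_h$ of $W$ with $\dim F_t=r-h+t$. We put $F_0=\{0\}$ and $F_{h+1}=W$. A subspace $Y\subseteq W$ \emph{exposes level} $t\in[h]$ of the flag if
\[
Y\cap F_{t-1}\ \ne\ Y\cap F_t\ =\ Y\cap F_h .
\]

\begin{lemma}\label{lem:flag}
Let $Y\subseteq W$ be a subspace of dimension at most $r$.
\begin{enumerate}
\item[\rm(a)] If $Y\cap F_j\neq\{0\}$ for some $j\in[h]$, then $Y$ exposes some level of the flag.
\item[\rm(b)] Let the flag be uniformly random and let $t\in[h]$. Conditioned on any values of the subspaces $F_j$ with $j\ne t$, the probability that $Y$ exposes level $t$ is at most $1/q$.
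\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $Y\cap F_h\ne\{0\}=Y\cap F_0$, and take the least $t$ with $Y\cap F_t=Y\cap F_h$.

For (b), under the conditioning $F_t$ is uniform among the subspaces of its dimension that lie between $F_{t-1}$ and $F_{t+1}$.
\begin{itemize}
\item Case 1: $t<h$. If $Y$ exposes level $t$, then $Y\cap F_{t+1}$ is contained in $F_t$ but not in $F_{t-1}$. We may therefore assume that there is a vector $v\in(Y\cap F_{t+1})\setminus F_{t-1}$. Fix one, using only $Y$, $F_{t-1}$ and $F_{t+1}$. Exposure implies $v\in F_t$. The quotient $F_t/F_{t-1}$ is a uniformly random hyperplane of $F_{t+1}/F_{t-1}$. If the latter space has dimension $w$, the hyperplane contains the nonzero image of $v$ with probability $(q^{w-1}-1)/(q^w-1)\le1/q$.
\item Case 2: $t=h$. The quotient $F_h/F_{h-1}$ is a uniformly random one-dimensional subspace of $W/F_{h-1}$, and $W/F_{h-1}$ has dimension $r+1$. If $Y$ exposes level $h$, then $F_h$ contains a vector of $Y\setminus F_{h-1}$, so $F_h/F_{h-1}$ lies in the image of $Y$. That image has dimension at most $r$. The probability is therefore at most $(q^r-1)/(q^{r+1}-1)\le1/q$. \qedhere
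\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Write $s=b^2$ with $b\ge2$, and split the users into $b$ rows of $b$ users. A \emph{block} is the union of two distinct rows. There are $\binom b2$ blocks, each user belongs to $b-1$ of them, and any two users belong to a common block. For each block $B$ fix a bijection $t_B\colon B\to[2b]$. We use $(r,h)$-flags with $r=h=2b$, so that $W=\F_q^{4b}$ and $\dim F_t=t$.

\emph{The space.} The set $U$ has two kinds of points.
\begin{itemize}
\item A \emph{record point} is a tuple $\bigl(i,(Y_B)_{B\ni i}\bigr)$, where $i$ is a user and $Y_B$ is a subspace of $W$ of dimension $t_B(i)$ for each block $B$ containing $i$.
\item A \emph{hub} is a tuple $(v_B)_B$ of nonzero vectors of $W$, one for each block.
\end{itemize}
Join such a record point and such a hub by an edge if $v_B\in Y_B$ for every $B\ni i$. Let $d$ be the minimum of $3$ and the shortest-path distance in this bipartite graph. This is a metric of diameter at most $3$.

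Each subspace in a record point is spanned by $2b$ vectors of $W$, so it has at most $q^{8b^2}$ possible values. Hence
\[
|U|\le b^2\,q^{8b^2(b-1)}+q^{4b\binom b2}\le\tfrac12q^{8b^3}+\tfrac12q^{8b^3}=q^{8s^{3/2}} .
\]

\emph{The random tuple.} For each block $B$ draw an independent, uniformly random flag $F^B$. Each user receives its own level of the flag of every block that it belongs to:
\[
X_i=\Bigl(i,\ \bigl(F^B_{t_B(i)}\bigr)_{B\ni i}\Bigr).
\]
Every level of every flag is held by exactly one user, so $X$ determines the flags.

\emph{Accusations.} For $y\in U$ and a block $B$, define a subspace $Y_B(y)$ as follows. If $y$ is a hub, it is the span of $v_B$. If $y$ is a record point whose user is in $B$, it is the subspace $Y_B$ listed in $y$. Otherwise it is $\{0\}$. In every case its dimension is at most $2b=r$. We say that $y$ accuses $i$ if, for some block $B\ni i$, the subspace $Y_B(y)$ exposes level $t_B(i)$ of $F^B$.

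\emph{Property (C1).} Choose a nonzero vector $v_B\in F^B_1$ for each block. The resulting hub is adjacent to every $X_i$.

\emph{Property (C2).} Suppose that $d(y,X_j)<3$. Since the graph is bipartite, there are two possibilities. The first is that $y$ is a hub $(v_B)_B$ adjacent to $X_j$, and then we let $B$ be any block containing $j$. The second is that $y$ is a record point and some hub $(v_B)_B$ is adjacent to both $y$ and $X_j$; by (C1), this includes $y=X_j$. Then we let $B$ be a block containing both $j$ and the user of $y$. In either case,
\[
0\neq v_B\in Y_B(y)\cap F^B_{t_B(j)} .
\]
By Lemma~\ref{lem:flag}(a), $Y_B(y)$ exposes some level $t$ of $F^B$. Thus $y$ accuses the user $t_B^{-1}(t)$.

\emph{Property (C3).} Conditioning on $X_{-i}$ fixes all levels of all flags, except level $t_B(i)$ of $F^B$ for the blocks $B\ni i$. The flags are independent, so Lemma~\ref{lem:flag}(b) applies to each of these $b-1$ blocks. By a union bound, $y$ accuses $i$ with conditional probability at most $(b-1)/q\le s/q$.
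\end{proof}

\subsection{Traceable Clusters for the Other Ratios}

\begin{lemma}\label{lem:other}
Let $q$ be a prime power and let $s\ge2$.
\begin{enumerate}
\item[\rm(a)] There is an $(s,2,1/q)$-traceable cluster with $|U|\le q^{3s}$.
\item[\rm(b)] For every integer $R\ge2$ there is an $(s,R,1/q)$-traceable cluster with $|U|\le q^{2(R+1)^2s^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $U$ be the disjoint union of $[s]\times[q]$ and $[q]^s$, so that $|U|=sq+q^s\le q^{3s}$. A pair $(i,w)$ and a word $y$ are at distance $1$ if $y_i=w$. All other distances between distinct points are $2$. Let $X_i=(i,w_i)$ for a uniformly random word $(w_1,\dots,w_s)$. This word witnesses (C1). Say that $y$ accuses $i$ if $d(y,X_i)<2$, which gives (C2). For fixed $y$ and $i$, at most one value of $w_i$ leads to an accusation, which gives (C3).

(b) Let $r=(R+1)s$, and let $U$ be the set of subspaces of $\F_q^{2r}$ of dimension at most $r$. Each is spanned by $r$ vectors, so $|U|\le q^{2r^2}$. The function $\dim Y+\dim Y'-2\dim(Y\cap Y')$ is a metric on subspaces~\cite{KK08}, and therefore so is
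\[
d(Y,Y')=\min\Bigl\{R,\ \frac{\dim Y+\dim Y'-2\dim(Y\cap Y')}{s}\Bigr\}.
\]
Let $X=(F_1,\dots,F_s)$ be a uniformly random $(r,s)$-flag, and say that $Y$ accuses $i$ if it exposes level $i$. We have $d(F_1,F_i)=(i-1)/s\le1$, which gives (C1). Since $\dim F_j>Rs$, the inequality $d(Y,F_j)<R$ forces $Y\cap F_j\ne\{0\}$. Properties (C2) and (C3) now follow from Lemma~\ref{lem:flag}.
\end{proof}

\subsection{Private $k$-median and $k$-means Clustering in Metric Space}

Fix $z\in\{1,2\}$ and $\alpha\ge1$, and let $\beta$ be as in~\eqref{eq:main}. Put $R=2$ if $\beta=1$, $R=3$ if $\beta=2/3$, and $R=\lceil\alpha\rceil+1$ if $\beta=1/2$. In each case $R^z>\alpha$. Define the constants
\[
A=2(R+1)^2,\qquad \mu_0=\frac16\Bigl(1-\frac{\alpha}{R^z}\Bigr)>0 .
\]
With this notation, Lemma~\ref{lem:reduction} shows that
\begin{equation}\label{eq:gap}
\mu\le\mu_0\quad\Longrightarrow\quad\gamma\ge3\mu_0M^z\,msg .
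\end{equation}
The next lemma chooses a cluster that fits in a space of $n$ points.

\begin{lemma}\label{lem:choice}
For every real $\lambda$ with $1\le\lambda\le L/(64A)$, there is an $(s,R,se^{-\lambda})$-traceable cluster with $|U|\le n/k$, $s\ge4$ and
\[
\frac1{16A}\Bigl(\frac L\lambda\Bigr)^{\beta}\le s\le\frac12\Bigl(\frac L\lambda\Bigr)^{\beta}.
\]
\end{lemma}

\begin{proof}
Let $q$ be a power of two with $e^\lambda\le q<2e^{\lambda}\le e^{2\lambda}$. Put $x=(L/(4A\lambda))^\beta$, which is at least $16^{1/2}=4$. Let $s$ be the largest perfect square not exceeding $x$. Then $s\ge4$ and $x/4\le s\le x$, and the stated bounds follow from $2\le(4A)^\beta\le4A$. Lemma~\ref{lem:three} or Lemma~\ref{lem:other} provides an $(s,R,s/q)$-traceable cluster with $\ln|U|\le As^{1/\beta}\ln q\le L/2$.
\end{proof}

\begin{theorem}[Additive error]\label{thm:additive}
There are constants $c,L_0>0$, depending only on $\alpha$ and $z$, with the following property. Let $k\ge2$, $L=\ln(n/k)\ge L_0$ and $2\ln L\le\ell\le L$. Then there is an $n$-point metric space $V$, of diameter $M$, such that for all
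\[
0<\eps\le4,\qquad 0\le\delta\le\eps e^{-\ell},\qquad N\ge kL^\beta,
\]
every $(\eps,\delta)$-DP $(\alpha,\gamma)$-approximation algorithm on $V^N$ satisfies
\[
\gamma\ \ge\ c\,M^z\min\Bigl\{N,\ \frac{k\,L^\beta\,\ell^{1-\beta}}{\eps}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=\min\{2\ell,\,L/(64A)\}$. Then $\ell/(64A)\le\lambda\le2\ell$, and for large $L_0$ we also have $\lambda\ge4\ln L\ge32$. Let $V$ be the hard space of the cluster in Lemma~\ref{lem:choice}, and set
\[
g=\min\Bigl\{\Bigl\lfloor\frac{\lambda}{8\eps}\Bigr\rfloor,\ \Bigl\lfloor\frac N{ms}\Bigr\rfloor\Bigr\}.
\]
Both terms are at least $1$, because $\lambda\ge32\ge8\eps$ and $N\ge kL^\beta\ge ms$. Also $msg\le N$.

Changing one record at a time shows that an $(\eps,\delta)$-DP algorithm is $(g\eps,\,ge^{g\eps}\delta)$-private for groups of size $g$. We have $g\eps\le\lambda/8$, $s\le L\le e^{\lambda/4}$ and $\delta/\eps\le e^{-\lambda/2}$. The quantity $\mu$ of Lemma~\ref{lem:reduction} therefore satisfies
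\[
\mu= 2s^2e^{g\eps-\lambda}+s\,g\,e^{g\eps}\delta\ \le\ 2e^{-3\lambda/8}+\frac\lambda8\,e^{-\lambda/8}.
\]
Since $\lambda\ge4\ln L_0$, this is at most $\mu_0$ for large $L_0$. By~\eqref{eq:gap},
\[
\gamma\ge3\mu_0M^z\,msg\ge\frac{3\mu_0}{2}M^z\min\Bigl\{\frac{ms\lambda}{8\eps},\ N\Bigr\}.
\]
Finally, $m\ge k/2$ and $s\lambda\ge L^\beta\lambda^{1-\beta}/(16A)\ge L^\beta\ell^{1-\beta}/(1024A^2)$.
\end{proof}

\begin{remark}
For $k=1$, the same proof with $m=1$, $g=\lfloor\lambda/(8\eps)\rfloor$ and $N=sg$ gives~\eqref{eq:main}. No record equals $o$ in this case, so one center suffices for the optimum. Theorem~\ref{thm:additive} also holds for algorithms that may output $kL$ centers while competing with the best $k$. This multiplies the first term of $\mu$ by $L\le e^{\lambda/4}$, and that term still tends to $0$.
\end{remark}

We now apply the theorem to the sampling algorithm $\cA'$ of~\cite{BGM21}. It keeps each record independently with probability $\xi>0$ and runs a black box $\cA$ on the records kept, so its expected sample size is $\xi N$. We use the following amplification bound~\cite[Theorem~1]{BGM21}: if $\cA$ is $(\eps,\delta)$-DP with respect to inserting or deleting a record, then $\cA'$ is $(\ln(1+\xi(e^\eps-1)),\,\xi\delta)$-DP in the same sense.\footnote{Each parameter is stated in~\cite{BGM21} as a maximum of two terms. The maxima equal the values given here, because $1-\xi(1-e^{-\eps})\ge e^{-\eps}$.}

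\begin{theorem}[Sample size of $\cA'$]\label{thm:sample}
Let $c$, $k$, $L$, $\ell$ and $V$ be as in Theorem~\ref{thm:additive}, and let $N\ge kL^\beta$. Let $\cA$ be any algorithm that is $(\eps,\delta)$-DP with respect to insertions and deletions, where $0<\eps\le1$ and $\delta\le\eps e^{-\ell}$. If $\cA'$ is an $(\alpha,\eta N)$-approximation algorithm on $V^N$ with $0<\eta<cM^z$, then
\[
\xi N\ \ge\ \frac c4\cdot\frac{M^z}{\eta}\cdot\frac{k\,L^\beta\,\ell^{1-\beta}}{\eps}.
\]
\end{theorem}

\begin{proof}
Let $\eps'=\ln(1+\xi(e^\eps-1))$. Then $\eps'\le2\xi\eps$ and $e^{\eps'}\le e$. A replacement is a deletion followed by an insertion, so $\cA'$ is $(2\eps',(1+e^{\eps'})\xi\delta)$-DP on $V^N$. In particular it is $(4\xi\eps,4\xi\delta)$-DP, and these parameters satisfy the hypotheses of Theorem~\ref{thm:additive}. Hence
\[
\eta N\ge cM^z\min\Bigl\{N,\ \frac{kL^\beta\ell^{1-\beta}}{4\xi\eps}\Bigr\}.
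\]
Since $\eta<cM^z$, the minimum is not $N$. Rearranging gives the claim.
\end{proof}

\section{Group Privacy and Arbitrary Sublinear Algorithms}\label{sec:group}

We now consider any algorithm that reads at most $Q\le N$ positions of its input, chosen adaptively. It has unrestricted access to the metric, and only its output is required to be private. For such an algorithm $\cA$, let $\cA^{\rm sh}$ be the algorithm that permutes the records uniformly at random and then runs $\cA$. It has the same approximation guarantee as $\cA$.

Blocki et al.~\cite[Section~3]{BGM21} bound the group privacy of $\cA'$ by distinguishing whether more than $T$ members of the group are sampled. We make the same distinction. There is now no private black box to appeal to, and we pay instead for a union bound over which members are read.

\begin{theorem}\label{thm:group}
Let $\cA$ be $(\eps,\delta)$-DP on $V^N$ and read at most $Q$ records. For all integers $1\le T\le g\le N$, the algorithm $\cA^{\rm sh}$ is $(\eps_g,\delta_g)$-private for groups of size $g$, where
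\[
e^{\eps_g}=\binom gTe^{T\eps},\qquad \delta_g=e^{\eps_g}\,T\delta+\tau,\qquad
\tau=\begin{cases}\Bigl(\dfrac{eQg}{(T+1)N}\Bigr)^{T+1}&\text{if }T<g,\\[1ex] 0&\text{if }T=g.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $D$ and $D'$ agree outside a set $G$ of $g$ positions, and fix a set $E$ of outputs. Let $Z$ be the number of positions of $G$ that $\cA^{\rm sh}$ reads on input $D$. For $H\subseteq G$ with $|H|=T$, let $D_H$ agree with $D$ on $H$ and with $D'$ elsewhere.

Fix the permutation and the coins of $\cA$. If $Z\le T$, then some $H$ contains all the positions of $G$ that are read on input $D$. For this $H$, the executions on $D$ and on $D_H$ are identical. Moreover, $\cA^{\rm sh}$ is $(\eps,\delta)$-DP and $D_H$ differs from $D'$ in at most $T$ positions. Therefore
\[
\Pr[\cA^{\rm sh}(D)\in E,\ Z\le T]\le\sum_H\Pr[\cA^{\rm sh}(D_H)\in E]\le\binom gTe^{T\eps}\bigl(\Pr[\cA^{\rm sh}(D')\in E]+T\delta\bigr).
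\]

It remains to show that $\Pr[Z>T]\le\tau$, which is clear if $T=g$. Otherwise, we may assume that $\cA$ reads exactly $Q$ distinct positions. Given its coins and the original positions of the records read so far, the original position of the next record is uniform among those not yet read. The original positions thus form a uniform sample without replacement. Any $T+1$ specified reads all fall in $G$ with probability at most $(g/N)^{T+1}$, so $\Pr[Z>T]\le\binom Q{T+1}(g/N)^{T+1}\le\tau$.
\end{proof}

\begin{theorem}[Number of records read]\label{thm:query}
There are constants $c',L_1>0$, depending only on $\alpha$ and $z$, with the following property. Let $k\ge2$, $L=\ln(n/k)\ge L_1$ and $N\ge kL^\beta$, and let $T\ge1$ be an integer with $T\ln N\le c'L$. Then there is an $n$-point metric space $V$, of diameter $M$, such that for $0<\eta\le c'M^z$, every $(1,N^{-T-2})$-DP $(\alpha,\eta N)$-approximation algorithm on $V^N$ that reads at most $Q$ records satisfies
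\[
Q\ \ge\ c'\cdot\frac{kM^z}{\eta}\cdot T\Bigl(\frac{L}{T\ln N}\Bigr)^{\beta T/(T+1)} .
\]
\end{theorem}

\begin{proof}
We take $c'\le\min\{\mu_0,1/(256A)\}$. Then $\lambda=(T+3)\ln N$ satisfies $1\le\lambda\le4T\ln N\le L/(64A)$. Let $V$ be the hard space of the cluster in Lemma~\ref{lem:choice}, and set
\[
w=\frac{\eta N}{3\mu_0M^z\,ms},\qquad g=\lfloor w\rfloor+1,\qquad T'=\min\{T,g\}.
\]
We have $msw\le N/3$ and $ms\le kL^\beta/2\le N/2$. Hence $msg\le N$, and $s\ge4$ gives $g\le N/4$.

Let $\cA$ be an algorithm as in the statement. Apply Theorem~\ref{thm:group} with $\eps=1$ and threshold $T'$. Then $e^{\eps_g}\le(eg)^{T'}/T'!\le N^T/T'$, and so $\delta_g\le N^{-2}+\tau$. Since $s\le N$, the quantity $\mu$ of Lemma~\ref{lem:reduction} for $\cA^{\rm sh}$ satisfies
\[
\mu\le2s^2e^{-\lambda}N^T+sN^{-2}+s\tau\le\frac3N+s\tau\le\frac{\mu_0}2+s\tau .
\]
The last step holds for large $L_1$, because $N\ge\sqrt{L_1}$.

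If $\mu\le\mu_0$, then~\eqref{eq:gap} gives $\eta N\ge3\mu_0M^zmsg$, which contradicts $g>w$. Thus $\tau>\mu_0/(2s)$. In particular $\tau\neq0$, so $T'=T<g$. It follows that $w\ge1$ and $g\le2w$. Solving $\tau>\mu_0/(2s)$ for $Q$ gives
\[
Q\ >\ \frac{(T+1)N}{eg}\Bigl(\frac{\mu_0}{2s}\Bigr)^{1/(T+1)}\ \ge\ \frac{3\mu_0^2}{4e}\cdot\frac{mM^z}{\eta}\cdot T\,s^{T/(T+1)} .
\]
Since $m\ge k/2$ and $s\ge\frac1{64A}\bigl(L/(T\ln N)\bigr)^\beta$, the theorem follows for a small enough $c'$.
\end{proof}

We close with two choices of $T$ for ratios $2^z\le\alpha<3^z$.
(1) With $T=4$, so that $\delta=N^{-6}$, every private algorithm reads $\Omega\bigl((kM^z/\eta)(L/\ln N)^{8/15}\bigr)$ records. The exponent is already above $1/2$.
(2) With $T=\lceil\ln L\rceil$, replacing the exponent $\beta T/(T+1)$ by $\beta$ changes the bound only by a constant factor. Every private algorithm then reads $\Omega\bigl((kM^z/\eta)(L/\ln N)^{2/3}\bigr)$ records.
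Without privacy, for any ratio above $2^z$, the number of records needed does not depend on $n$.

\end{document}
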